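\documentclass{amsart}
\usepackage{amsfonts}
\usepackage{amsmath}
\usepackage{amssymb}
\usepackage{amsthm}
\usepackage[utf8]{inputenc}

\newtheorem{Thm}{Theorem}
\newtheorem{Lem}[Thm]{Lemma}
\numberwithin{equation}{section}

\def\bigO{\mathcal{O}}
\def\eps{\varepsilon}
\def\PP{\mathcal{P}}

\title[How to share a cake with undercover agents]{How to share a cake with undercover agents}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
Ch\`eze has shown that $\bigO(n\log n)$ queries suffice to divide a cake proportionally among $n$ persons when one designated person keeps her preferences secret and chooses first. We study what happens when the identity of such persons is secret too. A cake is cut into $n$ pieces, not necessarily connected; then $m$ of the $n$ guests, $1\leq m<n$, take any $m$ pieces; every other guest must still receive a piece worth at least $1/n$ to her. We prove that a finite Robertson--Webb algorithm exists if and only if $n\geq 4m$. If the measures are known to be pairwise distinct, the threshold is $n\geq 2m+2$. For arbitrary measures there is never a bounded algorithm: with $n$ and $m$ fixed, reaching $1/n-\eps$ takes $\Theta\big(\log(1/\eps)\big)$ queries. The negative results also hold for randomized algorithms.
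\end{abstract}

\maketitle

\section*{Introduction}

In ``Cut and Choose'' the cutter need not know anything about the chooser. She makes two halves, and she is safe whichever half disappears. Ch\`eze \cite{Cheze} extended this observation to a birthday party of any size. By adapting the algorithm of Even and Paz \cite{EvenPaz}, he cuts a cake into $n$ intervals with $\bigO(n\log n)$ queries, addressed to only $n-1$ persons. The last person, the \emph{secret agent}, takes any interval, and each of the others can still be given one that she values at $1/n$ or more.

For this to work, everybody must know who the secret agent is. Suppose instead that she works \emph{undercover}. She answers queries like any guest, according to preferences which may be invented, and only when the cake has been cut does she step forward and take a piece. Can the honest guests still be protected, and against how many such agents? We first fix the model.

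\medskip

The cake is $X=[0,1]$, a \emph{piece} is a finite union of intervals, and $|Y|$ denotes the length of a piece $Y$. Agent $i$ answers according to a non-atomic probability measure $\mu_i$, and $(\mu_1,\ldots,\mu_n)$ is the \emph{profile}. In the Robertson--Webb model \cite{RobertsonWebb,Woeg} a mediator learns about the profile through two kinds of queries:
\begin{enumerate}
\item $eval_i(x,y)$ returns $\mu_i([x,y])$;
\item $cut_i(x,\alpha)$ returns a point $y$ with $\mu_i([x,y])=\alpha$, or reports that there is none.
\end{enumerate}
As usual, the points at which the cake is finally cut must have occurred in the queries, as arguments or as answers. The mediator's decisions are Borel functions of the previous answers and, for a randomized algorithm, of a random seed. An algorithm is \emph{finite} if it stops on every profile. It is \emph{bounded} if its number of queries has a bound independent of the profile.

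An undercover agent removes both a piece and a person, and it is useful to count these two losses separately. Throughout this note $k\geq 0$, $\ell\geq 1$ and $r\geq 1$ are integers, and there are
$$n=r+\ell \ \text{ agents}\qquad\text{and}\qquad N=r+k\geq 2\ \text{ pieces}.$$
Agent $i$ \emph{accepts} a piece $Y$ if $\mu_i(Y)\geq 1/N$. A partition $X=\sqcup_{j=1}^N X_j$ is \emph{robust} if, whichever $k$ pieces and whichever $\ell$ agents are removed, the $r$ remaining agents can be given distinct remaining pieces that they accept. It is \emph{$\eps$-robust} if this holds with $1/N-\eps$ in place of $1/N$. The problem of $m$ undercover agents is the case $k=\ell=m$, where $N=n$.

Robust partitions always exist, since by Alon's theorem \cite{Alon} the cake has a partition into $N$ pieces worth exactly $1/N$ to everybody. The question is whether the mediator can find one.

\medskip

Earlier work treats the two losses one at a time. Woodall \cite{Woodall} and Asada et al.\ \cite{Asada} proved that connected envy-free divisions surviving the loss of a piece exist. Meunier and Su \cite{MeunierSu} proved the same for the loss of an agent, and gave versions with several losses and with pieces or agents to spare. Panina and \v{Z}ivaljevi\'c \cite{Dragon} study both situations, as two separate scenarios. Algorithms for one designated secret agent are given in \cite{Cheze} and by Arunachaleswaran, Barman and Rathi \cite{ABR}. We know of no earlier result for a secret agent whose identity is unknown. Here is the answer in that case.

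\begin{Thm}\label{thm:main}
Consider $n$ agents of whom $m$ are undercover, $1\leq m<n$.
\begin{itemize}
\item A finite algorithm giving a robust partition for every profile exists if and only if $n\geq 4m$.
\item For profiles of pairwise distinct measures, such an algorithm exists if and only if $n\geq 2m+2$.
\item No bounded algorithm gives a robust partition for every profile. For fixed $n$ and $m$, the worst-case number of queries needed for an $\eps$-robust partition is $\Theta\big(\log(1/\eps)\big)$ as $\eps\to0$. For $m=1$ the lower bound holds even if the undercover agent is known to be one of two designated suspects.
\end{itemize}
\end{Thm}

Thus Ch\`eze's theorem cannot be extended from one suspect to two, whatever function of $n$ replaces $n\log n$, and even with disconnected pieces and random choices. In this sense proportionality with one undercover agent is harder than ordinary envy-freeness, which has a bounded algorithm \cite{AzizMackenzie} and, by a recent preprint, a polynomial one \cite{Aziz}. Note also that in the range $2m+2\leq n<4m$ the only obstacle is the possibility that some guests agree completely.

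Theorem \ref{thm:main} is the case $k=\ell=m$ of the next two statements, except for the claim about two suspects, which is proved at the end of Section \ref{sec:complexity}.

\begin{Thm}\label{thm:finite}
Let $\ell\geq1$ and $N\geq 2$.
\begin{itemize}
\item If $r\geq k+2\ell$, a finite deterministic algorithm gives a robust partition for every profile.
\item If $r<k+2\ell$, then for every algorithm, possibly randomized, there is a profile on which it has probability $0$ of stopping with a robust partition. The densities can be taken analytic, with values in $[2/3,4/3]$.
\end{itemize}
For profiles of pairwise distinct measures, both statements hold with $k+2\ell$ replaced by $\min(k+2\ell,\ell+2)$.
\end{Thm}

\begin{Thm}\label{thm:complexity}
Let $\ell\geq1$ and $N\geq 2$.
\begin{itemize}
\item If $(k,\ell)=(0,1)$, a robust partition into intervals can be found deterministically with $\bigO(n\log n)$ queries.
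\item Otherwise, let $\eps>0$ be small enough in terms of $k,\ell,r$. Suppose that an algorithm makes at most $q$ queries and returns an $\eps$-robust partition with probability at least $1/2$ on every profile with piecewise constant densities in $[1/2,2]$. Then
$$q\geq \frac{\ell}{135}\Big(1+\frac{k^2}{N}\Big)\log_2\frac1\eps.$$
In particular no bounded algorithm always gives a robust partition.
\item In all cases, for $0<\eps<1$, an $\eps$-robust partition can be found deterministically with $\bigO\big(n^2N\log(nN/\eps)\big)$ queries.
\end{itemize}
\end{Thm}

The last two bounds match in $\eps$; we do not determine the exact dependence on the other parameters. The case $\ell=0$, in which every agent who answers is sure to be served, is not studied here.

Disconnected pieces cannot be avoided when $(k,\ell)\neq(0,1)$. Indeed, let the measures be supported on $n$ disjoint intervals. A partition into $N$ intervals then has at most $N+n-1$ pairs $(i,j)$ with $\mu_i(X_j)>0$. By Lemma \ref{lem:hall} below a robust partition has at least $N(\ell+1)$ such pairs, and this forces $(N-1)(\ell-1)+k\leq0$.

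Our guarantee concerns the honest agents. A single undercover agent gets her favourite piece, but two of them may care only about the same piece, as observed in \cite{Cheze}.

Several other problems are known to have no finite algorithm even with disconnected pieces: exact division \cite{RobertsonWebb}, equitable division \cite{ProcacciaWang}, some divisions among families \cite{Families}, and proportional division into pieces of equal length \cite{Kawase}. Lemma \ref{lem:exact} below is a randomized form of the first of these results. For approximate divisions, Procaccia and Wang \cite{ProcacciaWang} proved a lower bound $\Omega\big(\log(1/\eps)/\log\log(1/\eps)\big)$ for equitability, and Br\^anzei and Nisan \cite{BranzeiNisan} proved deterministic lower bounds $\Omega\big(\log(1/\eps)\big)$ for several problems with the minimum number of cuts. For proportional division with unequal entitlements, the number of queries grows with the denominators of the entitlements \cite{CsehFleiner}. Robustness, in contrast, asks only for inequalities of the form $\mu_i(X_j)\geq1/N$.

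\medskip

Section \ref{sec:impossible} gives the examples that defeat all finite algorithms below the threshold. Section \ref{sec:algo} gives the algorithm above it, and Section \ref{sec:complexity} counts queries.

\section{Too many undercover agents}\label{sec:impossible}

Given a partition and a set $S$ of agents, let $\Gamma(S)$ be the set of pieces accepted by at least one member of $S$. The following criterion extends the one used for one secret agent in \cite{ABR,Dragon}. It applies equally to $\eps$-robustness, with the lower threshold of acceptance.

\begin{Lem}\label{lem:hall}
A partition is robust if and only if
\begin{equation}\label{eq:hall}
\#\Gamma(S)\geq \#S+k\qquad\text{whenever }1\leq \#S\leq r.
\end{equation}
In a robust partition every piece is accepted by at least $\ell+1$ agents.
\end{Lem}

\begin{proof}
If \eqref{eq:hall} holds, Hall's marriage condition survives the removal of $k$ pieces and $\ell$ agents. If it fails for $S$, keep $r$ agents including $S$, and remove $k$ pieces, as many as possible from $\Gamma(S)$. Fewer than $\#S$ pieces of $\Gamma(S)$ remain, so $S$ cannot be served. Finally, \eqref{eq:hall} for $\#S=r$ says that no piece is refused by $r$ agents.
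\end{proof}

We now build a random family of measures. Let $\xi_1,\xi_2,\ldots$ be independent and uniform on $(-1,1)$, and set
$$D(x)=\sum_{s\geq1}\xi_s\,4^{-s}x^s(1-x).$$
This function is analytic on $[0,1]$, vanishes at $0$ and $1$, and is almost surely not identically zero. The derivative of $x^s(1-x)$ is $sx^{s-1}(1-x)-x^s\in[-1,1]$, so $|D'|\leq1/3$. For $t\in[-1,1]$, let $\nu_t$ be the probability measure with density $1+tD'$. Writing $D(Y)=\int_YD'$ for a piece $Y$, we have
\begin{equation}\label{eq:line}
\nu_t(Y)=|Y|+tD(Y).
\end{equation}

\begin{Lem}\label{lem:exact}
Fix $t_1,\ldots,t_n\in[-1,1]$ and run any algorithm on the random profile $\mu_i=\nu_{t_i}$. The probability that it stops and that its output contains a piece $Y$ with $0<|Y|<1$ and $D(Y)=0$ is zero.
\end{Lem}

\begin{proof}
By Fubini's theorem we may fix the seed of the algorithm.

For $t\in[-1,1]$ and $c\in[0,1]$, let the \emph{probe} $(t,c)$ reveal the point $(x,y)$ with $y=D(x)$ and $x+ty=c$. There is exactly one such point, because $x\mapsto x+tD(x)$ is an increasing bijection of $[0,1]$. The query $eval_i(a,b)$ is answered by the probes $(0,a)$ and $(0,b)$. The query $cut_i(a,\alpha)$ is answered by the probe $(0,a)$ followed, if the cut exists, by $(t_i,a+t_iD(a)+\alpha)$. So we may suppose that the algorithm uses probes.

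A probe $(t,c)$ returns an already known point $(x,y)$ of the graph, including $(0,0)$ and $(1,0)$, exactly when $x+ty=c$. Such probes can be recognized in advance, and we omit them. The algorithm then obtains points $(x_1,y_1),(x_2,y_2),\ldots$ with distinct $x_j\in(0,1)$. Its $j$-th probe is determined by $y_1,\ldots,y_{j-1}$, and $x_j$ is determined by $y_1,\ldots,y_j$.

If $Y$ is an output piece with $0<|Y|<1$, then $D(Y)$ is a nonempty sum of terms $\pm y_j$ with distinct indices. It is therefore enough to fix $q\geq1$ and $e_1,\ldots,e_{q-1}\in\{-1,0,1\}$, and to prove that the event
$$E:\quad\text{at least $q$ probes are made, and }y_q=\sum_{j<q}e_jy_j$$
has probability zero. We also fix the $\xi_s$ with $s>q$, and regard $E$ as a Borel subset of the cube $(-1,1)^q$.

For $0\leq j\leq q$, call \emph{state of depth $j$} a nonempty set $V$ consisting of all the points of the cube that produce given first answers $y_1,\ldots,y_j$. It is defined in the cube by the affine equations $D(x_1)=y_1,\ldots,D(x_j)=y_j$. Their linear parts are $L(x_1),\ldots,L(x_j)$, where
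$$L(x)=\big(4^{-s}x^s(1-x)\big)_{1\leq s\leq q}.$$
By Vandermonde's determinant, the values of $L$ at up to $q$ distinct points of $(0,1)$ are linearly independent. Hence $V$ is open in an affine space of dimension $q-j$, and we give it the Lebesgue measure of that space.

We prove by descending induction on $j\leq q-1$ that $E\cap V$ is null in every state $V$ of depth $j$. If the algorithm makes no further probe in $V$, then $E\cap V$ is empty. Otherwise let $(t,c)$ be its next probe. The answer $y_{j+1}$ solves $y=D(c-ty)$. By the implicit function theorem it is a $C^1$ function of $(\xi_1,\ldots,\xi_q)$, with gradient
$$\frac{L(x_{j+1})}{1+tD'(x_{j+1})}.$$
This vector is not in the span of $L(x_1),\ldots,L(x_j)$, so the restriction of $y_{j+1}$ to $V$ has no critical point. Near each point of $V$ we can thus take $y_{j+1}$ as the first of a system of $C^1$ coordinates.

If $j=q-1$, then $E\cap V$ lies in a single level set of $y_{j+1}$, so it is null. If $j<q-1$, the nonempty level sets are states of depth $j+1$. The set $E$ is null in each of them, so it is null in $V$ by Fubini's theorem in the local coordinates. The case $j=0$ proves the lemma.
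\end{proof}

\begin{proof}[Proof of the negative statements of Theorem \ref{thm:finite}]
Suppose that $r<k+2\ell$. We will choose $t_1\leq\cdots\leq t_n$ in $[-1,1]$ such that, for $\mu_i=\nu_{t_i}$ and for every $D$, each robust partition has a piece with $D(X_j)=0$. All the pieces of a robust partition have positive length and $N\geq2$, so Lemma \ref{lem:exact} applies to this piece. By Fubini's theorem, any given algorithm then succeeds with probability $0$ for almost every $D$.

Assume that a robust partition has $D(X_j)\neq0$ for all $j$. Call a piece \emph{negative} or \emph{positive} according to the sign of $D(X_j)$. By \eqref{eq:line} the value $\mu_i(X_j)$ is monotone in $i$, and by Lemma \ref{lem:hall} at least $\ell+1$ agents accept $X_j$. Consequently:
\begin{itemize}
\item the agents $1,\ldots,\ell+1$ accept all negative pieces;
\item the agents $r,\ldots,n$ accept all positive pieces.
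\end{itemize}

If $r\leq\ell$, choose the $t_i$ distinct. The two agents $r$ and $\ell+1$ belong to both lists. They accept all $N$ pieces, so they value each of them at exactly $1/N$. By \eqref{eq:line} this gives $D(X_j)=0$, a contradiction.

If $r\geq\ell+1$, choose
$$t_1<\cdots<t_\ell<0=t_{\ell+1}=\cdots=t_r<t_{r+1}<\cdots<t_n.$$
Each piece is accepted by agent $\ell+1$ or by agent $r$, and both measure length. Hence $|X_j|=1/N$ for all $j$. Now \eqref{eq:line} shows that the first $\ell$ agents accept only negative pieces, and that the last $\ell$ agents accept only positive pieces. By \eqref{eq:hall} there are at least $\ell+k$ pieces of each sign. Thus $r+k\geq2(\ell+k)$, which contradicts $r<k+2\ell$.

When moreover $r<\ell+2$, the chosen $t_i$ are distinct in both cases, so the measures are almost surely pairwise distinct.
\end{proof}

\section{A finite algorithm}\label{sec:algo}

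The preceding proof suggests what to do above the threshold: place the agents on a line, and make $k+\ell$ pieces for each end of it. We describe the pieces first by a \emph{fractional partition}, that is, by functions $f_1,\ldots,f_N\geq0$ on $X$ with sum $1$. The next lemma turns these functions into pieces. It is a version of the near-exact division of Robertson and Webb \cite{RWarticle}, and its proof follows the rounding method of Alon and Graur \cite{AlonGraur}.

\begin{Lem}\label{lem:round}
Let $\PP$ be a partition of $X$ into finitely many intervals whose values are known for all agents. Let $f=(f_1,\ldots,f_N)$ be a fractional partition which is constant on each of them, let $z$ be an agent, and let $0<\delta<1$. There is a deterministic procedure $\mathsf{Round}(f,z,\delta)$ which makes $\bigO\big(n^2N\log(nN/\delta)\big)$ queries and returns a partition such that, for all $i$ and $j$,
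$$\Big|\mu_i(X_j)-\int f_j\,d\mu_i\Big|\leq\delta\qquad\text{and}\qquad\mu_z(X_j)=\int f_j\,d\mu_z.$$
\end{Lem}

\begin{proof}
Consider the weights $w_{I,j}\geq0$, for $I\in\PP$, that satisfy
$$\sum_jw_{I,j}=1\ \text{ for all }I,\qquad \sum_Iw_{I,j}\,\mu_i(I)=\int f_j\,d\mu_i\ \text{ for all }i,j.$$
They form a nonempty polytope. Choose a vertex. It has at most $\#\PP+nN$ positive coordinates, so at most $nN$ intervals are \emph{shared}, meaning that they have more than one positive weight. Every other interval $I$ is put for good in the piece $X_j$ with $w_{I,j}=1$.

Set $\rho=\sum_i\mu_i$. A shared interval $I$ with $\rho(I)=0$ is put in any piece. If $\rho(I)>0$, each agent with $\mu_i(I)>0$ marks a point $c_i$ which halves $I$ for her. Cut $I$ at a weighted median $c$ of these marks, the weights being the $\mu_i(I)$. The agents with $c_i\leq c$ have total weight at least $\rho(I)/2$, and so do those with $c_i\geq c$. Each of the two parts therefore has $\rho$-measure at least $\rho(I)/4$, hence at most $3\rho(I)/4$. All agents evaluate the parts, which inherit the weights of $I$.

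Repeat the construction with these new intervals, after subtracting from the right-hand sides the values already assigned. A round costs $\bigO(n^2N)$ queries. After $T$ rounds and one more choice of a vertex, the shared intervals have total $\rho$-measure at most $n^2N(3/4)^T$. This is at most $\delta$ for some $T=\bigO\big(\log(nN/\delta)\big)$.

Finally agent $z$ cuts each shared interval $I$ in the proportions $w_{I,j}$ for her own measure, and the parts go to the corresponding pieces. By the bound on the number of positive coordinates, this takes at most $nN$ queries. It creates no error for $z$, and an error of at most $\delta$ for the others.
\end{proof}

Two agents are \emph{twins} for $\PP$ if they give the same value to each interval of $\PP$.

\medskip

\noindent\textsf{Undercover}\\
\textsf{Inputs:} The $n$ agents, and a partition $\PP$ of $X$ into intervals, for instance $\{X\}$.\\
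\textsf{Output:} A partition of $X$ into $N$ pieces.

\begin{enumerate}
\item Ask every agent to evaluate every interval of $\PP$.\\
Choose $g:X\to[0,1]$, constant on each interval of $\PP$, such that the numbers $t_i:=\int g\,d\mu_i$ coincide only for twins.\\
Renumber the agents so that $t_1\leq\cdots\leq t_n$.\\
Set $\theta:=(t_{\ell+1}+t_r)/2$ and $d:=(t_r-t_{\ell+1})/2$.

\smallskip
\item If $d>0$, define $f$ by
$$Nf_1=1+\frac{\theta-g}2-\frac d4,\qquad Nf_2=1+\frac{g-\theta}2-\frac d4,$$
$$Nf_j=1+\frac d{2(N-2)}\quad\text{for }j\geq3.$$
Return $\mathsf{Round}\big(f,1,d/(4N^2)\big)$.

\smallskip
\item If $d=0$, set $K:=k+\ell$ and define $f$ by
$$Nf_j=\begin{cases}1+\theta-g&\text{for }1\leq j\leq K,\\ 1+g-\theta&\text{for }K<j\leq2K,\\ 1&\text{for }2K<j\leq N.\end{cases}$$
Choose $\delta\in(0,1)$ with $N\delta\leq|t_i-\theta|$ whenever $t_i\neq\theta$.\\
Compute $(X_1,\ldots,X_N):=\mathsf{Round}(f,\ell+1,\delta)$.\\
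Ask the agents with $t_i=\theta$ to evaluate these pieces.\\
If each of them accepts all the pieces, return $(X_1,\ldots,X_N)$.\\
Otherwise refine $\PP$ by the endpoints of the pieces and go to Step (1).
\end{enumerate}

\medskip

Restarting when a new disagreement appears is a device taken from the finite envy-free algorithms of Brams and Taylor \cite{BramsTaylor} and of Robertson and Webb \cite{RWarticle}.

\begin{proof}[Proof of the positive statements of Theorem \ref{thm:finite}]
Suppose that $r\geq k+2\ell$. The function $g$ exists, because its vector of values only has to avoid finitely many hyperplanes. Since $r\geq\ell+1$, we have $d\geq0$.

\medskip

If $d>0$, then $r\geq\ell+2$, so $N\geq3$. The functions of Step (2) are nonnegative and have sum $1$. For $i\leq\ell+1$ we have $\theta-t_i\geq d$, and so
$$\int f_1\,d\mu_i\geq\frac1N+\frac d{4N}.$$
The same bound holds for $f_2$ and $i\geq r$. For $j\geq3$ and all $i$, the integral of $f_j$ exceeds $1/N$ by more than $d/(2N^2)$. These margins are larger than the rounding error. Hence $X_1$ is accepted by the agents $1,\ldots,\ell+1$, the piece $X_2$ by the agents $r,\ldots,n$, and the other $N-2$ pieces by everybody.

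The $N-2$ common pieces give \eqref{eq:hall} for $\#S\leq r-2$. The two groups of agents just listed are disjoint and have $\ell+1$ members each. A set of $r-1$ agents omits only $\ell+1$ agents, so it meets at least one group and accepts at least $N-1$ pieces. A set of $r$ agents meets both groups and accepts all $N$ pieces. Thus the partition is robust.

\medskip

If $d=0$, the functions of Step (3) form a fractional partition, because $N=r+k\geq2K$. Call agent $i$ \emph{left}, \emph{central} or \emph{right} according as $t_i<\theta$, $t_i=\theta$ or $t_i>\theta$. As $t_{\ell+1}=t_r=\theta$, there are at most $\ell$ left agents and at most $n-r=\ell$ right agents. By the choice of $\delta$, each left agent accepts $X_1,\ldots,X_K$, and each right agent accepts $X_{K+1},\ldots,X_{2K}$.

Suppose that the algorithm returns this partition, and let $1\leq\#S\leq r$. If $S$ contains a central agent, then $\#\Gamma(S)=N\geq\#S+k$. If $S$ has only left agents, or only right agents, then $\#\Gamma(S)\geq\ell+k\geq\#S+k$. In the remaining case $\#S\leq2\ell$ and $\#\Gamma(S)\geq2\ell+2k$. So the partition is robust.

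Suppose instead that the algorithm goes back to Step (1). Agent $\ell+1$ values every piece at exactly $1/N$, and some central agent does not. These two agents were twins, and they are no longer twins for the refined partition. Refinement never creates twins, so the number of classes of twins has increased. This can happen at most $n-1$ times, and the algorithm is finite.

\medskip

It remains to treat pairwise distinct measures when $r\geq\ell+2$. Distinct measures differ on some dyadic interval. We have all agents evaluate the successive dyadic partitions of $X$ until there are no twins, and run \textsf{Undercover} with this partition. Then $t_{\ell+1}<t_r$, so the algorithm stops in Step (2). The analysis of that step did not use the inequality $r\geq k+2\ell$.
\end{proof}

\section{The number of queries}\label{sec:complexity}

We begin with the only case that has a bounded algorithm. The algorithm is a variant of those in \cite{EvenPaz,Cheze}, in which the median agent takes part in both recursive calls.

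\medskip

\noindent\textsf{DC absent}\\
\textsf{Inputs:} An interval $[a,b]$, and $p+1$ agents who value it at $p/N$ or more.\\
\textsf{Output:} A partition of $[a,b]$ into $p$ intervals.

\begin{enumerate}
\item If $p=1$, return $[a,b]$.
\item Set $u:=\lfloor p/2\rfloor$ and ask each agent for $c_i:=cut_i(a,u/N)$.\\
Renumber the agents so that $c_1\leq\cdots\leq c_{p+1}$.
\item Apply \textsf{DC absent} to $[a,c_{u+1}]$ with the agents $1,\ldots,u+1$, and to $[c_{u+1},b]$ with the agents $u+1,\ldots,p+1$. Return all the intervals obtained.
\end{enumerate}

\begin{proof}[Proof of the upper bounds of Theorem \ref{thm:complexity}]
The agents of the first call value their interval at $u/N$ or more, and those of the second call value theirs at $(p-u)/N$ or more. So both calls are valid. We claim that, whoever leaves, the other $p$ agents can be given distinct intervals that they accept. This is clear for $p=1$. For $p>1$, choose a call containing the agent who leaves, regard agent $u+1$ as leaving the other call, and apply induction to both. Starting with $X$ and $p=N$ settles the case $(k,\ell)=(0,1)$. There are $\bigO(\log n)$ levels of recursion, each costing $\bigO(n)$ queries.

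For general $k$ and $\ell$, apply Lemma \ref{lem:round} with $\PP=\{X\}$, $f_j=1/N$ and $\delta=\eps$. Every agent then values every piece at $1/N-\eps$ or more.
\end{proof}

For the lower bound we force the mediator to locate short intervals of high density, in the spirit of Edmonds and Pruhs \cite{EdmondsPruhs}. Here the intervals carry very little value. They must nevertheless be cut, because the pieces have almost equal lengths and an agent needs several acceptable pieces.

\begin{proof}[Proof of the lower bound of Theorem \ref{thm:complexity}]
In this proof an agent accepts a piece if she values it at $1/N-\eps$ or more. Put
$$\kappa=\max(k,1),\qquad s=\Big\lceil\frac\kappa2\Big\rceil,\qquad \gamma=\Big\lceil\frac{\kappa^2}{8N}\Big\rceil,\qquad M=\Big\lfloor\frac1{2N^2\eps}\Big\rfloor,\qquad\eta=\frac1M.$$
We assume $M\geq2$, so that $2N^2\eps\leq\eta\leq1/2$.

\medskip

\emph{The profile.} Divide $X$ into $s$ blocks of equal length, and each block into $M$ cells of length $\eta/s$. In each block choose one \emph{rich} cell, uniformly and independently, and let $U$ be the union of the rich cells. The density $1-\eta+\mathbf 1_U$ has values in $[1/2,2]$ and gives mass $1/s$ to each block. We call this a \emph{hidden measure}.

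Give Lebesgue measure to $r$ of the agents. If $k\geq1$, give $h=\ell$ independent hidden measures to the other $\ell$ agents. If $k=0$, then $\ell\geq2$ and $r=N\geq2$. In this case take $h=\lfloor\ell/2\rfloor$ independent hidden measures, give each of them to two agents, and give Lebesgue measure to the agent left over, if any. In both cases $h\geq\ell/3$.

\medskip

\emph{Rich cells must be cut.} By Lemma \ref{lem:hall}, an $\eps$-robust partition has the following properties.
\begin{itemize}
\item[(a)] Every piece has length at least $1/N-\eps$.
\item[(b)] Every hidden measure accepts at least $\kappa+1$ pieces.
\end{itemize}
For (a), take for $S$ the $r$ agents with Lebesgue measure. For (b), take the one or two agents holding the hidden measure.

By (a), every piece has length at most $1/N+(N-1)\eps$. If a hidden measure accepts $X_j$, it follows that
$$\frac1N-\eps\leq\frac{1-\eta}N+(N-1)\eps+|X_j\cap U|,$$
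and hence
$$|X_j\cap U|\geq\frac\eta N-N\eps\geq\frac\eta{2N}.$$
Say that a cell is \emph{split} if its interior contains a cut point of the partition, and let $v$ be the number of split rich cells of this measure. At most $s$ pieces contain an unsplit rich cell, up to endpoints. Any other accepted piece takes length at least $\eta/(2N)$ from the split rich cells, whose total length is $v\eta/s$. So (b) gives $\kappa+1\leq s+2Nv/s$, that is,
$$v\geq\frac{s(\kappa+1-s)}{2N}\geq\frac{\kappa^2}{8N}.$$
Thus each hidden measure has at least $\gamma$ split rich cells.

A fixed partition with at most $2q$ cut points splits the rich cell of a given block with probability at most $2q/M$. By independence and a union bound, it satisfies (a) and (b) with probability at most
\begin{equation}\label{eq:fixed}
\big(2^s(2q/M)^\gamma\big)^h.
\end{equation}

\medskip

\emph{A query has few possible answers.} Let $F$ be the distribution function of a hidden measure. Its values at the ends of the blocks do not depend on $U$. For fixed $x$, the number $F(x)$ has at most $3$ possible values, according as the rich cell of the block of $x$ is before, equal to, or after the cell of $x$.

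For fixed $c\in[0,1]$, the block containing $F^{-1}(c)$ is known. The image under $F$ of its rich cell is an interval of length $(2-\eta)\eta/s$. It is translated by $(1-\eta)\eta/s$ when the rich cell moves by one position. As $(2-\eta)/(1-\eta)\leq3$, this image contains $c$ for at most $4$ positions. For the other positions, $F^{-1}(c)$ depends only on the side of $c$ on which the image lies. So $F^{-1}(c)$ has at most $6$ possible values.

A query $eval_i(x,y)$ therefore has at most $9$ possible answers. A query $cut_i(x,\alpha)$ returns $F^{-1}(F(x)+\alpha)$, or fails when $F(x)+\alpha>1$, so it has at most $18$. A query to an agent with Lebesgue measure has only one.

\medskip

\emph{Conclusion.} For each value of its seed, the algorithm has at most $18^q$ possible outputs on our profiles, and each output has at most $2q$ cut points. Its probability of success is thus at most $18^q$ times \eqref{eq:fixed}. If this probability is at least $1/2$, then
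$$q\log_218+\gamma h\log_2(2q)+sh+1\geq\gamma h\log_2M.$$
For fixed $k,\ell,r$ we have $\log_2M=\log_2(1/\eps)-\bigO(1)$. Since $\log_218<5$, we obtain
$$q\geq\frac{\gamma h}5\log_2\frac1\eps$$
for all small enough $\eps$. The stated bound follows from $h\geq\ell/3$ and $9\gamma\geq1+k^2/N$. A robust partition is $\eps$-robust for every $\eps$, so no bounded algorithm always finds one.
\end{proof}

\begin{proof}[End of the proof of Theorem \ref{thm:main}]
For $k=\ell=m$ we have $r=n-m$. The conditions $r\geq k+2\ell$ and $r\geq\min(k+2\ell,\ell+2)$ become $n\geq4m$ and $n\geq2m+2$, and $(k,\ell)\neq(0,1)$. So only the claim about two suspects remains.

Let $m=1$, and require the guarantee only when the undercover agent is $A$ or $B$. In the preceding proof, give the hidden measure to $A$ and Lebesgue measure to all the others. If $A$ is undercover, any piece may be left for one of the others, since $n\geq2$. This gives (a). If $B$ is undercover, she may take any piece, so $A$ must accept at least two. This gives (b). The proof used no other property of the partition, so the same lower bound holds.
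\end{proof}

\end{document}
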